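\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}^c}
\newcommand{\Pad}{\Phi_{\mathrm{ad}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the height-independent Korn inequality\\
in structural optimization for additive manufacturing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Key words.}
Korn's inequality, Thin domains, Additive manufacturing, Phase field

\medskip
\noindent\textbf{Abstract.}
The phase field model of Blank and Urmann for additive manufacturing contains an integral of the self-weight over all construction heights. They show that this integral is well-defined by means of a Korn inequality whose constant does not depend on the height. Here, the inequality is obtained in one step: the displacement is extended by zero below the building plate. No covering or rescaling is needed. The constant improves by the factor $2^{d-1}$ and becomes optimal, and the building plate may be any bounded Lipschitz domain. The consequences for the cost functional are proved in full, under conditions on the weight function which are also necessary in the case of gravity.

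\section{Introduction}

A component produced by additive manufacturing has to carry its own weight at every stage of the construction. To account for this in shape optimization, the compliances of the intermediate structures are integrated over the height in \cite{ADFM}. A phase field version is studied in \cite{EHLP}, and Blank and Urmann \cite{BU} extend it to several materials. The intermediate domains $\Omega_h=\Omega_B\times(0,h)$, $0<h\leq H$, degenerate as $h\to0$. Hence, one has to control how the constant in Korn's inequality depends on $h$. The same question comes up for a density based model in \cite[Appendix B]{Hav}. In thin domains, the answer depends on the boundary conditions. For a plate clamped at its lateral face, the constant grows like $h^{-2}$, see e.g.\ the introduction of \cite{Har}. For tangential boundary conditions, we refer to \cite{LM}.

The central analytical result of \cite{BU} is that the constant stays bounded when a box is clamped at its base $\Gamma_B$. More precisely, if $K$ is a Korn constant of the full box $\Omega=\Omega_H\subset\R^d$, then $2^{d-1}K$ is a Korn constant of every $\Omega_h$ \cite[Theorem 7]{BU}. From this it is deduced that the cost functional is well-defined, and that its layer-by-layer version is bounded independently of the number of layers \cite[Theorem 2]{BU}. The proof covers $\Omega_h$ by $2^{d-1}$ overlapping blocks and tiles each block with $\lfloor H/h\rfloor^{d-1}$ copies of $\frac hH\Omega$. Korn's inequality is then rescaled to each copy, and the results are summed.

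We prove these two theorems from the following observation. A displacement on $\Omega_h$ which vanishes on $\Gamma_B$ can be extended by zero to $\Omega_B\times(h-H,h)$, and this set is a translate of $\Omega$. So $K$ itself is a Korn constant of $\Omega_h$. As in \cite{BU}, the input is the classical inequality on the one fixed domain $\Omega$, which defines the constant $K$ in the statement. The results of \cite{BU} for a fixed number of layers, which rest on earlier work and need no uniformity in $h$, are not discussed.

Extension by zero across a clamped boundary is a standard device, and we do not claim it as new. It is used to compare Korn constants of nested shells by Grabovsky and Harutyunyan \cite[Section 3]{GH}, and to attach a collar to a shell in \cite[Section 3.2]{Har}. In both cases, the extension passes through the narrow face and the enlarged domain is still thin. Here it passes through the broad face, so that the thinness disappears. We are not aware of an earlier proof of \cite[Theorem 7]{BU} along this line.

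Section \ref{sec:problem} recalls the model and fixes the assumptions. Section \ref{sec:analysis} contains the bounds for the cost functional. There we also supply the measurability in $h$ and clarify the hypothesis on the weight, two points left implicit in \cite{BU}. The proof of Korn's inequality is given in the appendix as Theorem \ref{thm:korn} and can be read first.

\section{The optimization problem}
\label{sec:problem}

Let $d\geq2$, $H>0$, and let $\Omega_B\subset\R^{d-1}$ be a bounded Lipschitz domain. The case considered in \cite[Theorems 2 and 7]{BU} is $\Omega_B=(0,l_1)\times\dots\times(0,l_{d-1})$. For $0<h\leq H$ we set
\[
\Omega_h:=\Omega_B\times(0,h),\qquad \Omega:=\Omega_H,\qquad \Gamma_B:=\Omega_B\times\{0\}.
\]
The space $H^1_B(\Omega_h)$ consists of the functions in $H^1(\Omega_h)$ with zero trace on $\Gamma_B$. We write $\|\cdot\|_h$ for the $L^2(\Omega_h)$-norm and $\E(u):=\frac12(\nabla u+\nabla u^T)$. The classical Korn inequality holds on a bounded Lipschitz domain for fields vanishing on a nonempty open part of the boundary, see e.g.\ \cite[Chapter I, \S2]{OSY}. For $\Omega$ it states that there is a finite constant $K=K_{\Omega,\Gamma_B}$ with
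\begin{equation}\label{eq:classical}
\|\nabla v\|_{L^2(\Omega)}^2\leq K\,\|\E(v)\|_{L^2(\Omega)}^2
\qquad\forall v\in H^1_B(\Omega)^d .
\end{equation}

Let $\mathbf G:=\{z\in\R^N\mid z_i\geq0,\ \sum_i z_i=1\}$ and $\mathfrak m\in\mathbf G$. The set $\Pad$ of admissible phase fields consists of all $\varphi\in H^1(\Omega)^N$ with values in $\mathbf G$ and mean value $\mathfrak m$. The component $\varphi_N$ represents void. Given an elasticity tensor $\Cc$ and a force $f^c$, we define for $\varphi\in\Pad$
\[
a_h(u,v):=\int_{\Omega_h}\Cc(h,\varphi,\cdot)\E(u):\E(v)\dd x,
\qquad
\ell_h(v):=\int_{\Omega_h}f^c(h,\varphi,\cdot)\cdot v\dd x .
\]
The displacement $u^c(h)\in H^1_B(\Omega_h)^d$ at construction height $h$ solves
\begin{equation}\label{eq:AMS}
a_h(u^c(h),v)=\ell_h(v)\qquad\forall v\in H^1_B(\Omega_h)^d, \tag{AMS}
\end{equation}
and the \emph{self-weight} is $\bar F^c(h,\varphi):=\ell_h(u^c(h))$. For a nonnegative weight $\omega\in C((0,H])$, and for $M$ layers of thickness $\delta:=H/M$, the penalty terms are
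\[
\bar W(\varphi):=\int_0^H\omega(h)\bar F^c(h,\varphi)\dd h,
\qquad
\bar W_\Delta(\varphi):=\delta\sum_{k=1}^M\omega(k\delta)\bar F^c(k\delta,\varphi).
\]
The problem posed in \cite{BU} is to minimize over $\Pad$ a weighted sum of one of these terms, the compliance of the finished structure and a Ginzburg--Landau energy. The last two summands do not involve the construction height.

We assume that there are constants $\theta,\Theta,L>0$ such that the following holds for all $\varphi\in\Pad$.
\begin{itemize}
\item[(A1)] $\Cc(h,\varphi(x),x)$ and $f^c(h,\varphi(x),x)$ are measurable in $(h,x)$, and in $x$ for each $h$.
\item[(A2)] The values of $\Cc$ are symmetric linear maps on the symmetric matrices $A\in\R^{d\times d}$, with $\theta|A|^2\leq\Cc A:A\leq\Theta|A|^2$.
\item[(A3)] $\|f^c(h,\varphi,\cdot)\|_{L^\infty(\Omega_h)}\leq L$ for all $h\in(0,H]$.
\end{itemize}
Assumption (A1) is tacit in \cite{BU}, and (A3) is the hypothesis on the force in \cite[Theorem 2]{BU}. The tensors used there are convex combinations of finitely many fixed elasticity tensors and therefore satisfy (A2). In contrast to the analysis in \cite{BU}, we allow $\Cc$ to depend on $h$ and $x$, so that hardening is covered.

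\section{Analytical results for the optimization problem}
\label{sec:analysis}

We begin with the state equation at a single height.

\begin{theorem}\label{thm:state}
For all $\varphi\in\Pad$ and $h\in(0,H]$, the system \eqref{eq:AMS} has a unique solution. With $C:=KL^2|\Omega_B|/\theta$, the self-weight satisfies
\begin{equation}\label{eq:upper}
0\leq\bar F^c(h,\varphi)\leq\frac K\theta\,h^2\,\|f^c(h,\varphi,\cdot)\|_h^2\leq Ch^3 .
\end{equation}
\end{theorem}

\begin{proof}
By (A2), Theorem \ref{thm:korn} and Lemma \ref{lem:poincare}, every $v\in H^1_B(\Omega_h)^d$ fulfils
\begin{equation}\label{eq:coercive}
a_h(v,v)\geq\theta\|\E(v)\|_h^2\geq\frac\theta K\|\nabla v\|_h^2\geq\frac{\theta}{Kh^2}\|v\|_h^2 .
\end{equation}
Hence, the Lax--Milgram theorem gives a unique solution $u=u^c(h)$. For $F:=\ell_h(u)=a_h(u,u)\geq0$, we obtain from \eqref{eq:coercive}
\[
F^2\leq\|f^c\|_h^2\,\|u\|_h^2\leq\frac K\theta\,h^2\,\|f^c\|_h^2\,F .
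\]
Since $\|f^c\|_h^2\leq L^2|\Omega_B|h$, this is \eqref{eq:upper}.
\end{proof}

Integration and summation over the heights now give the counterpart of \cite[Theorem 2]{BU}.

\begin{theorem}\label{thm:W}
For every $\varphi\in\Pad$, the function $h\mapsto\bar F^c(h,\varphi)$ is measurable, and
\begin{equation}\label{eq:W}
0\leq\bar W(\varphi)\leq C\int_0^H\omega(h)h^3\dd h,
\qquad
0\leq\bar W_\Delta(\varphi)\leq C\,\delta\sum_{k=1}^M\omega(k\delta)(k\delta)^3 .
\end{equation}
In particular, the following holds.
\begin{itemize}
\item[(a)] If $\int_0^H\omega(h)|\Omega_h|\dd h$ exists, possibly as an improper integral, then $\bar W:\Pad\to\R$ is well-defined and bounded.
\item[(b)] If it exists as a Riemann integral, or more generally if the sums $\delta\sum_{k=1}^M\omega(k\delta)|\Omega_{k\delta}|$ are bounded, then $\bar W_\Delta(\varphi)$ is bounded independently of $M$ and of $\varphi\in\Pad$.
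\end{itemize}
\end{theorem}

\begin{proof}
The bounds \eqref{eq:W} follow from \eqref{eq:upper}. They imply (a) and (b) because $|\Omega_B|h^3\leq H^2|\Omega_h|$.

It remains to check the measurability. With $u=u^c(h)$ we have $2\ell_h(v)-a_h(v,v)=\ell_h(u)-a_h(u-v,u-v)$, which gives the usual energy principle
\begin{equation}\label{eq:max}
\bar F^c(h,\varphi)=\max_{v\in H^1_B(\Omega_h)^d}\bigl(2\ell_h(v)-a_h(v,v)\bigr).
\end{equation}
Each such $v$ extends to an element of $H^1_B(\Omega)^d$ by even reflections at $x_d=h,2h,\dots$. Thus the maximum equals the supremum over one countable dense subset of $H^1_B(\Omega)^d$, the same for all $h$. For each $v$ in this subset, the expression in brackets is measurable in $h$ by (A1) and Fubini's theorem. Hence, so is the supremum.
\end{proof}

Both (a) and (b) apply to the weights $\omega\equiv1$, $\omega(h)=1/h$ and $\omega(h)=1/|\Omega_h|$ considered in \cite{BU}. The following two remarks are not needed for the proof. They show that the conditions on $\omega$ given by \eqref{eq:W} cannot be relaxed.

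\begin{remark}[Sharpness for gravity]\label{rem:sharp}
Let $f^c=-(1-\varphi_N)e_d$ and $\varphi\equiv\mathfrak m$ with $\gamma:=1-\mathfrak m_N>0$. Inserting $v=-tx_de_d$ with $t=\gamma h/(2\Theta)$ into \eqref{eq:max} yields
\[
\bar F^c(h,\mathfrak m)\geq(\gamma th-\Theta t^2)|\Omega_h|=\frac{\gamma^2|\Omega_B|}{4\Theta}\,h^3 .
\]
So $\bar W$ is finite on $\Pad$ if and only if the integral in \eqref{eq:W} is finite. Likewise, $\bar W_\Delta$ is bounded independently of $M$ if and only if the sums in \eqref{eq:W} are.
\end{remark}

\begin{remark}[The hypothesis on $\omega$]
In \cite[Theorem 2]{BU}, the integral $\int_0^H\omega(h)|\Omega_h|\dd h$ is required to exist, and the notion of integral is not specified. For the assertion on $\bar W_\Delta$, this has to be understood as in (b), since improper integrability alone does not suffice. Indeed, let $\omega$ be a sum of hat functions with disjoint supports, centred at $H/M$ for $M\geq2$, of height $M^5$ and with integral at most $2^{-M}$. Then $\omega$ is continuous and integrable on $(0,H]$. However, the term $k=1$ in \eqref{eq:W} is $\delta^4\omega(\delta)=H^4M$, so that $\bar W_\Delta(\mathfrak m)\to\infty$ in the setting of Remark \ref{rem:sharp}.
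\end{remark}

\section{Appendix: the inequalities of Poincar\'e and Korn}

The first inequality is standard and is also used in \cite{BU}. We include its usual proof for completeness.

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
For all $y\in H^1_B(\Omega_h)$ we have $\|y\|_h\leq h\|\partial_dy\|_h$.
\end{lemma}

\begin{proof}
For almost all $(\hat x,x_d)\in\Omega_h$ we have $y(\hat x,x_d)=\int_0^{x_d}\partial_dy(\hat x,t)\dd t$, and therefore $|y(\hat x,x_d)|^2\leq h\int_0^h|\partial_dy(\hat x,t)|^2\dd t$. Integration over $\Omega_h$ gives the claim.
\end{proof}

\begin{theorem}[Korn's inequality]\label{thm:korn}
Let $K=K_{\Omega,\Gamma_B}$ be the constant in \eqref{eq:classical}. Then, for all $0<h\leq H$,
\begin{equation}\label{eq:korn}
\int_{\Omega_h}|\nabla u|^2\dd x\leq K\int_{\Omega_h}|\E(u)|^2\dd x
\qquad\forall u\in H^1_B(\Omega_h)^d .
\end{equation}
\end{theorem}

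\begin{proof}
Put $s:=H-h$ and define on $\Omega$
\[
v(\hat x,x_d):=
\begin{cases}
u(\hat x,x_d-s)&\text{if }x_d>s,\\
0&\text{if }x_d\leq s.
\end{cases}
\]
Both pieces have zero trace on $\Omega_B\times\{s\}$. Hence $v\in H^1_B(\Omega)^d$, and $\nabla v$ equals the translate of $\nabla u$ above this level and zero below it. By \eqref{eq:classical},
\[
\|\nabla u\|_h^2=\|\nabla v\|_{L^2(\Omega)}^2\leq K\|\E(v)\|_{L^2(\Omega)}^2=K\|\E(u)\|_h^2 . \qedhere
\]
\end{proof}

\begin{remark}[The constant]
Since $K\leq2^{d-1}K$, Theorem \ref{thm:korn} contains \cite[Theorem 7]{BU}. If $K$ is the best constant in \eqref{eq:classical}, then the case $h=H$ shows that no smaller constant works for all heights. As $H$ is arbitrary, the theorem says that the best Korn constant of a cylinder clamped at its base is a nondecreasing function of its height.
\end{remark}

\end{document}
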